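# Formula Pathwidth Determines the Tower Height and the W-Level of LTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give tight bounds for LTL on formulas of fixed pathwidth $p$, in terms of the temporal depth $k$. For $p\ge 3$ and boundedly many variables, satisfiability and model checking can be decided in time $(p-1)$-fold exponential in $O(k)$ and polynomial in the input length. Under the Exponential Time Hypothesis this is optimal, already for one variable and a fixed Kripke structure with two worlds. Without the next operator, for $p\ge4$ and a bounded number of at least two variables, the optimal height under the same hypothesis is $p-2$. If the number of variables is unbounded, model checking for the next-only fragment, parameterised by $k$, is coW[$p$]-complete for every $p\ge2$.

## I. Introduction

A parameterised problem is fixed-parameter tractable if it can be solved in time $f(k)\cdot n^{O(1)}$, where $k$ is the parameter, $n$ is the input length and $f$ is computable. Hardness for W[1] is the usual evidence against such an algorithm. Both statements are coarse. In the first case $f$ may be a single exponential or a tower of exponentials. In the second case the problem may lie on any level of the W-hierarchy, or above all of them.

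For Linear Temporal Logic (LTL), satisfiability and model checking are PSPACE-complete [17], and they are fixed-parameter tractable in the length of the formula [12]. Lück and Meier [14] examined smaller parameters: the temporal depth, the number of variables, and the treewidth and pathwidth of the syntax graph of the formula. Most of the combinations they studied are intractable. In particular, model checking with only the next operator $\mathsf X$, parameterised by depth and pathwidth, is coW[1]-hard and lies in coW[P]. They close by asking for a parameter below formula length that makes all of LTL tractable.

Depth together with the number of variables is such a parameter, because only finitely many inequivalent formulas remain when both are bounded (cf. [2], [9]). That argument only gives a non-elementary function $f$, and formula width plays no part in it.

We show that the pathwidth $p$ of the formula measures the difficulty exactly, in both of these situations. Write $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$, and let $k$ be the temporal depth.

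1. For fixed $p\ge3$ and boundedly many variables, both problems are solvable in time $\exp_{p-1}(O(k))\cdot n^{O(1)}$. Time $\exp_{p-1}(k/5)\cdot n^{O(1)}$ would refute the Exponential Time Hypothesis (ETH), even for one variable. The corresponding bounds on the size of Büchi automata are unconditional.
2. For fixed $p\ge4$, forbidding $\mathsf X$ lowers both time bounds by exactly one exponential. Here the lower bound uses two variables.
3. With unboundedly many variables, model checking for $\mathrm{LTL}(\mathsf X)$ with parameter $k$ is coW[$p$]-complete for every fixed $p\ge2$. It is fixed-parameter tractable for $p=1$.

### A. Related Work

Demri and Schnoebelen [2] classified LTL under constant bounds on depth and variables. Kučera and Strejček [9] characterised the languages definable with bounded nesting. Lück, Meier and Schindler [15] continued the study of formula width and separated fixed-parameter tractable fragments from W[1]-hard ones. To our knowledge, neither the optimal dependence on the depth nor the exact W-level was known for formulas of a given pathwidth.

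Our lower bound names large numbers by nested bracketed words, an idea of Frick and Grohe [7]. Achilleos, Lampis and Mitsou [1] used this idea to show that modal satisfiability with one variable depends non-elementarily on modal depth unless P = NP. They also gave an algorithm based on counting distinct modal subformulas, which resembles our Lemma 3. What is new here is the exact accounting of pathwidth, in both the upper and the lower bound.

Lampis [10] proved that first-order model checking on *graphs* of pathwidth $p$ needs only a tower of height $O(p)$. There the width is that of the structure, whereas ours is that of the formula. Lokshtanov et al. [13] give nearly tight towers for Courcelle's theorem in terms of the quantifier structure.

### B. Organization of this paper

Section II fixes notation and describes the shape of formulas of small pathwidth. Section III contains the results, first for satisfiability and then for model checking. Section IV lists open questions.

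## II. Preliminaries

### A. Temporal Logic

Formulas are built from variables with $\neg,\wedge,\vee,\to$ and $\mathsf X,\mathsf F,\mathsf G,\mathsf U$. They are interpreted over infinite words in the usual way, with reflexive $\mathsf F$, $\mathsf G$ and $\mathsf U$. Our lower bounds use only $\neg,\wedge,\mathsf X,\mathsf F,\mathsf U$, the primitive operators of [14].

Two formulas are *equivalent* if the same words satisfy them. A formula is *temporal* if its outermost operator is temporal. The *temporal depth* $\mathrm{td}(\varphi)$ is the maximal nesting of temporal operators, and $\mathrm{var}(\varphi)$ is the number of distinct variables.

LTL-SAT asks whether some word satisfies $\varphi$. LTL-MC asks whether all runs from a given world of a finite Kripke structure $(W,R,V)$ satisfy $\varphi$, where $R$ is total. LTL-MC($\mathsf X$) is the restriction to formulas whose only temporal operator is $\mathsf X$. The input length is always $n$.

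### B. Parameterised Complexity

We use the standard notions from [3], [6]. Under ETH, 4-colourability of graphs with $M$ vertices cannot be decided in time $2^{o(M)}$ [8].

Let $\Gamma_0=\Delta_0$ be the set of propositional literals. Let $\Gamma_{j+1}$ consist of the finite conjunctions of $\Delta_j$-formulas, and $\Delta_{j+1}$ of the finite disjunctions of $\Gamma_j$-formulas. The superscripts $+$ and $-$ require all literals to be positive and negative, respectively. The problem WSat asks for a satisfying assignment with exactly $\ell$ true variables, with parameter $\ell$.

**Fact** ([3], [5], [6, Ch. 7]). *Let $p\ge2$. WSat$(\Gamma_p^+)$ is W[$p$]-complete for even $p$, and WSat$(\Gamma_p^-)$ is W[$p$]-complete for odd $p$. Moreover, WSat$(\Delta_{p+1})\in$ W[$p$].*

### C. Structural Pathwidth

A *path-decomposition* of a graph is a sequence of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a non-empty interval. Consequently the bags that meet a connected vertex set also form an interval. The *pathwidth* is the least possible size of a largest bag, minus one. The empty graph has pathwidth $-1$.

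**Definition.** The *syntax tree* $T_\varphi$ has one leaf for each occurrence of a variable in $\varphi$. Identifying the leaves that carry the same variable gives the *syntax graph* $S_\varphi$ of [14]. Deleting all leaves gives the *operator tree* $O_\varphi$. We put
$$\mathrm{pw}(\varphi)=\mathrm{pw}(S_\varphi),\qquad \mathrm{ow}(\varphi)=\mathrm{pw}(O_\varphi).$$

Adding all variables to all bags shows that $\mathrm{pw}(\varphi)\le\mathrm{ow}(\varphi)+\mathrm{var}(\varphi)$.

**Lemma 1** (folklore, cf. [4]). *Let $j\ge1$. A tree has pathwidth at most $j$ if and only if it contains a path whose removal leaves a forest of pathwidth at most $j-1$.*

*Proof.* A path from a node in the first non-empty bag to a node in the last one meets every non-empty bag. Removing it therefore lowers the width.

Conversely, let $u_1\dots u_r$ be such a path. For each $i$ in turn, list decompositions of the components attached to $u_i$, with $u_i$ added to every bag. Follow them with the bag $\{u_i,u_{i+1}\}$, or with $\{u_r\}$ if $i=r$. ∎

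**Definition.** A *skeleton* of $\varphi$ is a union of two root-to-leaf paths of $T_\varphi$, which may coincide. Its *side formulas* are the subformulas whose root lies outside the skeleton and whose parent lies inside. Its *joints* are its leaves, its temporal nodes, and its branching node if it has one. The *segment* above a joint consists of the nodes above it up to, but excluding, the next joint, or up to and including the root if there is no such joint.

A skeleton has at most $2\,\mathrm{td}(\varphi)+3$ joints, and the joints and segments partition it. Every path of $T_\varphi$ lies in a skeleton. So Lemma 1 gives the following, for $j\ge1$:

> (∗) If $\mathrm{ow}(\varphi)\le j$, then $\varphi$ has a skeleton whose side formulas $\alpha$ all satisfy $\mathrm{ow}(\alpha)\le j-1$. The same holds with the pathwidth of the syntax tree in place of $\mathrm{ow}$.

Segments compute decision lists in the sense of Rivest [16].

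**Lemma 2.** *Consider a segment with side formulas $\alpha_1,\dots,\alpha_r$, listed from the top. Let $C[x]$ be its output when the joint below it has the truth value $x$. There are bits $a_i,b_i,b$ such that $C[x]=b_i$ for the least $i$ for which $\alpha_i$ has value $a_i$, and $C[x]=x\oplus b$ if there is no such $i$.*

*Proof.* Consider either argument of $\wedge$, $\vee$ or $\to$. One value of this argument makes the connective constant. The other value makes it the identity or the negation of the remaining argument. The lemma follows by induction along the segment. ∎

## III. Parameterised Complexity Results

### A. Satisfiability

Let $m(\varphi)$ be the number of equivalence classes among the temporal subformulas of $\varphi$.

**Lemma 3.** *Let $m=m(\varphi)$ and $v=\mathrm{var}(\varphi)$. A nondeterministic Büchi automaton for $\varphi$ with $2^{O(m+v)}$ states can be computed in time $2^{O(m+v)}|\varphi|^{O(1)}$. Hence LTL-SAT and LTL-MC are decidable in time $2^{O(m+v)}n^{O(1)}$.*

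*Proof.* Suppose first that a formula is given as a directed acyclic graph with $r$ temporal nodes. A state of the standard automaton [18] is determined by the truth values of these nodes and of the variables. So the automaton has $2^{O(r+v)}$ states and can be built and tested for emptiness in time $2^{O(r+v)}$ times a polynomial.

Now process $T_\varphi$ bottom-up and keep a list $L$ of pairwise inequivalent temporal nodes. At a temporal node $\theta$, test whether $\theta$ is equivalent to a member of $L$. If it is, replace $\theta$ by a pointer to that member. Otherwise add $\theta$ to $L$.

All temporal nodes involved in a test belong to $L\cup\{\theta\}$, and $|L|\le m$. So every test is within the time bound. The final graph is equivalent to $\varphi$ and has at most $m$ temporal nodes. ∎

It remains to bound $m(\varphi)$. Fix $k$ and a set of $v$ variables. Let $N_j$ be the number of equivalence classes of formulas over these variables with $\mathrm{td}\le k$ and $\mathrm{ow}\le j$. Put $t=(k+1)v^3$.

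**Lemma 4.** *For every fixed $j\ge0$ we have $N_j\le\exp_j(O(t))$.*

*Proof.* A formula with $\mathrm{ow}\le0$ has at most one operator, so $2v\le N_0\le 9v^2$.

Let $j\ge1$ and $N=N_{j-1}$, and choose a skeleton by (∗). The class of the formula is determined by the following data.

- The numbers of joints on the common part of the two paths and on the two branches. There are at most $(2k+4)^3$ choices.
- The label of each joint and, for a non-branching $\mathsf U$, the class and the position of its side formula. There are at most $v+8+2N\le7N$ choices per joint.
- The decision list of each segment, with every $\alpha_i$ replaced by its class. A repeated test "$\alpha_i$ has value $a_i$" is never the first to succeed and can be deleted. At most $2N$ entries remain, so there are at most $2(4N+1)^{2N}$ choices per segment.

Hence $N_j\le 2^{O((k+1)N\log N)}$. For $j=1$ the exponent is $O(t)$. For $j\ge2$ it is at most $\exp_{j-1}(O(t))$ by induction. ∎

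Applied directly, Lemmas 3 and 4 give a tower of height $p+1$. The next lemma removes two levels.

**Lemma 5.** *Let $\mathrm{pw}(\varphi)\le p$ and $v=\mathrm{var}(\varphi)$. There is a set $K$ of at most $2pv$ operator nodes such that*
$$\mathrm{ow}(\psi)\le p-1-\mathrm{var}(\psi)$$
*for every subformula occurrence $\psi$ that is not a variable and contains no node of $K$.*

*Proof.* We may assume that $\varphi$ is not a variable. Take a path-decomposition of $S_\varphi$ of width at most $p$ and delete all bags without an operator node. Every edge has an operator node as an end, so the result is still a path-decomposition.

For a variable $x$, let $I_x$ be the interval of bags containing $x$. Let $K$ consist of the operator nodes in the first and last bags of all these intervals. Each such bag contains a variable, so $|K|\le2pv$. Let $Z$ consist of the nodes in $K$ and their ancestors. The set $Z$ is connected and meets both end bags of each $I_x$. It therefore meets every bag of each $I_x$.

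Let $\psi$ be as in the statement. Then $O_\psi$ is disjoint from $Z$. The bags meeting $O_\psi$ form an interval $J$. If $x$ occurs in $\psi$, then $J$ meets $I_x$, because $x$ is adjacent to a node of $O_\psi$. But $J$ contains neither end bag of $I_x$, because $O_\psi$ avoids $K$. Hence $J\subseteq I_x$.

So every bag in $J$ contains all variables of $\psi$ and a node of $Z$. This leaves room for at most $p-\mathrm{var}(\psi)$ nodes of $O_\psi$. ∎

**Theorem 6.** *Fix $p$, and consider formulas of pathwidth at most $p$ with temporal depth $k$ and $v$ variables. Let $t=(k+1)v^3$.*

1. *If $p\ge3$, then LTL-SAT is decidable in time $\exp_{p-1}(O(t))\cdot n^{O(1)}$.*
2. *If $p\ge4$, then LTL-SAT for $\mathsf X$-free formulas is decidable in time $\exp_{p-2}(O(t))\cdot n^{O(1)}$.*

*Proof.* Take $K$ from Lemma 5. At most $2pvk$ temporal subformula occurrences contain a node of $K$. All others have $\mathrm{ow}\le p-2$. Thus
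$$m(\varphi)\le 2pvk+N_{p-2}\le\exp_{p-2}(O(t)),$$
and Lemma 3 gives the first statement. For the second we need a periodicity argument of the kind used in [2].

**Claim.** *The $\mathsf X$-free formulas of depth at most $k$ in one fixed variable form at most $2^{2k+8}$ classes.*

*Proof of the claim.* These formulas are invariant under stuttering [11]. Up to stuttering, there are two words with infinitely many letter changes. Every other word is determined by its final letter $b$ and its number $i$ of changes. Fix $b$, and write $\theta_i$ for the value of $\theta$ on the word with $i$ changes.

We show by induction that $\theta_{i+2}=\theta_i$ whenever $i>\mathrm{td}(\theta)$. Variables and Boolean connectives are immediate. For $\theta=\alpha\,\mathsf U\,\beta$ and $i\ge1$ we have
$$\theta_i=\beta_i\vee(\alpha_i\wedge\theta_{i-1}).$$
Let $i>\mathrm{td}(\theta)\ge1$. By the induction hypothesis, $\theta_i=g(\theta_{i-2})$ and $\theta_{i+2}=g(\theta_i)$ for the same monotone function $g\colon\{0,1\}\to\{0,1\}$. Every such function is idempotent, so $\theta_{i+2}=\theta_i$. For $\mathsf F$ take $\alpha_i=1$, and $\mathsf G$ is dual.

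A formula is therefore determined by its values on $2(k+3)+2$ words. ∎

Now let $\varphi$ be $\mathsf X$-free. A temporal subformula avoiding $K$ either has a single variable or, by Lemma 5, has $\mathrm{ow}\le p-3$. Since $p\ge4$,
$$m(\varphi)\le2pvk+v\,2^{2k+8}+N_{p-3}\le\exp_{p-3}(O(t)).$$
Lemma 3 completes the proof. ∎

Neither tower can be lowered.

**Theorem 7.** *Fix $h\ge1$, and restrict LTL-SAT to one of the following classes:*

1. *formulas with one variable and pathwidth at most $p=h+2$;*
2. *$\mathsf X$-free formulas with two variables and pathwidth at most $p=h+3$.*

*Let $k$ be the temporal depth. In either case, an algorithm with running time $\exp_{h+1}(k/5)\cdot n^{O(1)}$ refutes ETH. An algorithm with running time $\exp_h(k/5)\cdot n^{O(1)}$ implies P = NP.*

*Proof.* We reduce from 4-colourability and begin with the first class. Let $H$ be a graph with $M$ vertices, where $M$ is sufficiently large. Choose the integer $\ell\ge 2$ with
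$$\exp_h(\ell-1)<M\le\exp_h(\ell).$$

*Names.* Let $D_1=\{0,1\}^\ell$, and let $D_{j+1}$ be the power set of $D_j$. Then $|D_j|=\exp_j(\ell)$, so we can give the vertices $u$ distinct names $s_u\in D_h$.

We regard words over the single variable $q$ as bit strings. Define opening markers $o_j=01^{2j}0$ and end markers $e_j=01^{2j+1}0$. Names are written as follows, with the elements of $S$ in any fixed order:
$$w_1(b_1\dots b_\ell)=o_1\,b_10\,b_20\dots b_\ell0,\qquad w_{j+1}(S)=o_{j+1}\Big(\prod_{s\in S}w_j(s)\Big)e_{j+1}.$$

Write $\psi^1=\psi$ and $\psi^0=\neg\psi$. For a bit string $y=y_1\dots y_r$ put
$$\langle y\rangle\psi=q^{y_1}\wedge\mathsf X\big(q^{y_2}\wedge\mathsf X(\cdots(q^{y_r}\wedge\mathsf X\psi)\cdots)\big),\qquad [y]=\langle y_1\dots y_{r-1}\rangle\, q^{y_r}.$$
Thus $[y]$ says that $y$ starts at the current position. Let $\chi_S$ be the characteristic function of $S$. The formulas that recognise names are
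$$\begin{aligned}
\nu_1(s)&=[w_1(s)],\\
\rho_j(s)&=(\neg[e_{j+1}])\ \mathsf U\ \nu_j(s),\\
\nu_{j+1}(S)&=\langle o_{j+1}\rangle\bigwedge_{s\in D_j}\rho_j(s)^{\chi_S(s)}.
\end{aligned}$$

*The formula.* A colour is a pair $ab\in\{0,1\}^2$. Put
$$\mu_u^{ab}=q^a\wedge\mathsf{XX}\big(q^b\wedge\mathsf{XX}\,\nu_h(s_u)\big),$$
$$\Phi=\bigwedge_{u\in V(H)}\mathsf F\mathsf X^4\nu_h(s_u)\ \wedge\bigwedge_{uu'\in E(H)}\ \bigwedge_{ab}\neg\big(\mathsf F\mu_u^{ab}\wedge\mathsf F\mu_{u'}^{ab}\big).$$
We read $\Phi$ as a single long conjunction. All long conjunctions are bracketed to the right.

Call an infinite word *well formed* if it is a concatenation of blocks of the forms $0$, $10$ and $w_h(s)$. Its *constituents* are the blocks $w_h(s)$ and, recursively, the words $w_j(s)$ from which they were assembled.

**Claim 1.** *Let $j\le h$. In a well-formed word, $\nu_j(s)$ holds exactly at the positions where a constituent $w_j(s)$ starts.*

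*Proof.* Every maximal run of two or more ones belongs to a marker, and its length identifies that marker. So $o_j$ and $e_j$ occur only where the construction placed them as markers. This settles $j=1$, since all words $w_1(s)$ have the same length.

The formula $\nu_{j+1}(S)$ can hold only at the start of some constituent $w_{j+1}(S')$. Its conjunction is evaluated directly after the opening marker. From there, the first occurrence of $e_{j+1}$ is the end marker of this constituent. By induction, $\rho_j(s)$ holds if and only if a constituent $w_j(s)$ starts between the two markers, that is, if and only if $s\in S'$. So the conjunction holds if and only if $S=S'$. ∎

**Claim 2.** *$\Phi$ is satisfiable if and only if $H$ is 4-colourable.*

*Proof.* Since $\mathsf X$ distributes over disjunction, $\mathsf X^4\nu_h(s_u)$ implies $\bigvee_{ab}\mu_u^{ab}$ on every word, well formed or not. Given a model of $\Phi$, we can therefore choose for each $u$ a colour $ab$ such that $\mathsf F\mu_u^{ab}$ holds. The conjuncts for the edges make this colouring proper.

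Conversely, let $u\mapsto a_ub_u$ be a proper colouring, and consider the well-formed word
$$z=0\ \Big(\prod_{u\in V(H)} a_u0\,b_u0\,w_h(s_u)\Big)\ 0^\omega .$$
By Claim 1, $\nu_h(s_u)$ holds at exactly one position, and this position is preceded by $a_u0b_u0$. Hence $\mathsf F\mathsf X^4\nu_h(s_u)$ holds, and $\mathsf F\mu_u^{ab}$ holds only for $ab=a_ub_u$. So $z\models\Phi$. ∎

**Claim 3.** *Both $\Phi$ and $\neg\Phi$ have $\mathrm{ow}\le h+1$.*

*Proof.* For $j\ge1$, call a formula a *$j$-comb* if it has a root-to-leaf path whose side formulas all have $\mathrm{ow}\le j-1$. Literals are $j$-combs for every $j$. We use three rules.

- (a) If $\psi$ is a $j$-comb and $\lambda$ is a literal, then $\neg\psi$, $\mathsf X\psi$, $\mathsf F\psi$, $\lambda\wedge\psi$ and $\lambda\,\mathsf U\,\psi$ are $j$-combs.
- (b) A right-bracketed conjunction of formulas with $\mathrm{ow}\le j$ is a $(j+1)$-comb.
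- (c) If $\alpha,\beta$ are $j$-combs and $\circ$ is a binary operator, then $\alpha$, $\alpha\circ\beta$ and $\neg(\alpha\circ\beta)$ have $\mathrm{ow}\le j$.

Rules (a) and (b) follow from the definition. For (c), join the two comb paths, without their leaves, through the node $\circ$. Removing the resulting path leaves the operator trees of the side formulas and possibly the single node $\neg$. So Lemma 1 applies.

By (a), every $[y]$ is a $j$-comb for all $j$, and in particular $\nu_1(s)$ is a 1-comb. Suppose that all $\nu_j(s)$ are $j$-combs. By (c), $\rho_j(s)$ and $\neg\rho_j(s)$ have $\mathrm{ow}\le j$. By (b) and (a), $\nu_{j+1}(S)$ is a $(j+1)$-comb.

It follows that $\mathsf F\mathsf X^4\nu_h(s_u)$ and $\mathsf F\mu_u^{ab}$ are $h$-combs. By (c), every conjunct of $\Phi$ has $\mathrm{ow}\le h$. This step needs each conjunct to mention at most two vertex names, which is why we reduce from colouring. Finally, $\Phi$ and $\neg\Phi$ are $(h+1)$-combs, and (c) applies. ∎

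**Claim 4.** *For fixed $h$, the formula $\Phi$ is computable in polynomial time and has depth at most $2\ell+O(1)$.*

*Proof.* Since $\ell\le2^{\ell-1}$, we have $\ell<M$ and $|D_j|\le\exp_h(\ell-1)<M$ for all $j<h$. So $\nu_h(s)$ has size $O(\ell\,|D_1|\cdots|D_{h-1}|)\le O(M^h)$ and can be written down directly. The depth of $\nu_1(s)$ is $2\ell+3$. Each further level, and the step from $\nu_h$ to $\Phi$, adds $O(h)$. ∎

Claim 3 gives $\mathrm{pw}(\Phi)\le h+2$, so $\Phi$ belongs to the first class.

*Removing $\mathsf X$.* We use the standard device of a clock variable $c$. Let $\psi'$ arise from $\psi$ by replacing every $\mathsf X$ with $\mathsf X'$, where
$$\mathsf X'\theta=c\ \mathsf U\ \big(\neg c\wedge(\neg c\ \mathsf U\ (c\wedge\theta))\big).$$
By rule (a), $\mathsf X'$ maps $j$-combs to $j$-combs. So Claim 3 also holds for $\Phi'$, which gives $\mathrm{pw}(\Phi')\le h+3$. The size grows by a constant factor, and the depth is at most $4\ell+O(1)$.

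The operator $\mathsf X'$ distributes over disjunction. Hence a model of $\Phi'$ yields a proper colouring exactly as in Claim 2.

Conversely, take the model $z$ from Claim 2. Let $z'$ carry the bit $z_i$ at positions $2i$ and $2i+1$, and let $c$ be true exactly at the even positions. At each of $2i$ and $2i+1$, the formula $\mathsf X'\theta$ holds if and only if $\theta$ holds at $2i+2$. By induction, $\psi'$ has at both positions the value that $\psi$ has at position $i$ of $z$. So $z'\models\Phi'$.

*Running times.* In both reductions $k\le4\ell+O(1)$. Therefore
$$\exp_h(k/5)\le\exp_h\big(\tfrac45\ell+O(1)\big)=o(\exp_h(\ell-1))=o(M).$$
The two running times in the theorem would thus decide 4-colourability in time $2^{o(M)}$ and in polynomial time, respectively. ∎

For the translation into automata no hypothesis is needed.

**Corollary 8.** *Fix $p\ge3$. For one-variable formulas of pathwidth at most $p$ and depth at most $k$, the worst-case number of states of a smallest equivalent nondeterministic Büchi automaton is $\exp_{p-1}(\Theta(k))$.*

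*Proof.* The upper bound follows from Lemma 3 and the proof of Theorem 6.

For the lower bound let $h=p-2$, and consider $\bigwedge_{s\in D_h}\mathsf F\nu_h(s)$. This formula is an $(h+1)$-comb, so it has pathwidth at most $p$. Its depth is at most $2\ell+O(1)$.

For $S\subseteq D_h$ put $x_S=\prod_{s\in S}w_h(s)$. Fix an accepting run on $x_S\,x_{D_h\setminus S}\,0^\omega$ and record its state after $x_S$. Suppose that $S$ and $S'$ give the same state and that $s\in S\setminus S'$. Then $x_{S'}\,x_{D_h\setminus S}\,0^\omega$ is accepted, although it violates $\mathsf F\nu_h(s)$ by Claim 1. So there are at least $2^{|D_h|}=\exp_{p-1}(\ell)$ states. ∎

### B. Model checking

The time bounds carry over, and restricting the Kripke structure does not help.

**Corollary 9.** *Theorems 6 and 7 also hold for LTL-MC. The lower bounds hold for a fixed structure, with two worlds in the first case and four in the second.*

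*Proof.* Lemma 3 covers model checking. For the lower bounds, take one world for each valuation of the variables and allow all transitions. Start in the world given by the first letter of $z$ or $z'$, which does not depend on $H$. All runs satisfy $\neg\Phi$, respectively $\neg\Phi'$, if and only if $H$ is not 4-colourable. Claim 3 bounds the width of these negations. ∎

Every one-variable formula has treewidth at most two, since deleting the variable leaves a tree. Every elementary function is $O(\exp_h(k/5))$ for some $h$. So unless P = NP, neither problem has an algorithm with elementary dependence on $k$ for one variable and treewidth two. In particular, pathwidth cannot be replaced by treewidth in Theorem 6.

We now drop the bound on the number of variables.

**Theorem 10.** *Restrict LTL-MC$(\mathsf X)$ to formulas of pathwidth at most $p$, and parameterise it by temporal depth. The problem is in FPT for $p=1$, and it is coW[$p$]-complete for every fixed $p\ge2$. Hardness holds even if every variable occurs once and the structure is a star.*

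*Proof of hardness.* Let $(\alpha,\ell)$ be an instance of WSat$(\Gamma_p^+)$ if $p$ is even, and of WSat$(\Gamma_p^-)$ if $p$ is odd. Let $z_1,\dots,z_r$ be its variables, put $I=\{1,\dots,r\}$, and assume $1\le\ell\le r$.

By De Morgan's laws, write $\alpha$ as $\bigwedge\neg\bigwedge\neg\cdots\neg\bigwedge$ with $p$ layers of conjunctions. For either parity of $p$, the conjunctions in the bottom layer have the form $\bigwedge_{a\in S}\neg z_a$.

The structure has a centre and the leaves $1,\dots,r$, with transitions in both directions between the centre and each leaf. A run from the centre visits leaves $a_1,\dots,a_\ell$ at times $1,3,\dots,2\ell-1$. For $P_1,\dots,P_\ell\subseteq I$ define the *box*
$$B(P_1,\dots,P_\ell)=\mathsf X\big(x_1\wedge\mathsf{XX}(x_2\wedge\cdots\wedge\mathsf{XX}\,x_\ell)\big).$$
The variables $x_i$ are fresh in each use of a box, and $x_i$ labels exactly the leaves in $P_i$. So the box says that $a_i\in P_i$ for all $i$.

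Obtain $\Psi$ from $\alpha$ as follows.

- Replace each bottom conjunction $\bigwedge_{a\in S}\neg z_a$ by $B(I\setminus S,\dots,I\setminus S)$. Replace any other empty conjunction by $B(I,\dots,I)$.
- For all $i<i'$ and $a\in I$, add to the top conjunction the negation of the box with $P_i=P_{i'}=\{a\}$ and all other sets equal to $I$.

A run satisfies $\Psi$ if and only if $a_1,\dots,a_\ell$ are distinct and setting exactly $z_{a_1},\dots,z_{a_\ell}$ to true satisfies $\alpha$. So all runs satisfy $\neg\Psi$ if and only if $(\alpha,\ell)$ is a negative instance. The construction takes polynomial time, and the depth is $2\ell-1$.

Every variable occurs once, so the syntax graph equals the syntax tree. A box with any number of negations in front is a caterpillar and has pathwidth 1. By Lemma 1, a right-bracketed conjunction of trees of pathwidth at most $j$, again with any number of negations in front, has pathwidth at most $j+1$. Hence $\mathrm{pw}(\neg\Psi)\le p$.

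*Proof of membership.* Let the instance consist of $\varphi$, the structure $(W,R,V)$ and the world $w$. Put $k=\mathrm{td}(\varphi)$. The truth of $\varphi$ on a run depends only on its initial *walk* $u_0u_1\dots u_k$, where $u_0=w$. Every walk extends to a run.

**Claim 1.** $\mathrm{pw}(T_\varphi)\le\mathrm{pw}(\varphi)$.

*Proof.* We may assume that $\varphi$ is not a variable. For each leaf of $T_\varphi$, choose a bag containing its variable and its parent. Directly after that bag, insert a bag consisting of the same operator nodes and the leaf. Then delete the variables from the old bags. This is a path-decomposition of $T_\varphi$, and the width has not grown. ∎

Introduce propositional variables $y_{i,u}$ for $0\le i\le k$ and $u\in W$. Let $\Omega\in\Gamma_2$ consist of the clauses
$$y_{0,w},\qquad \bigvee_{u\in W}y_{i,u}\quad(i\le k),\qquad \neg y_{i,u}\vee\neg y_{i+1,u'}\quad(i<k,\ (u,u')\notin R).$$
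Its satisfying assignments of weight $k+1$ are exactly the encodings of walks.

A subformula occurrence in the scope of exactly $i$ operators $\mathsf X$ defines a property of walks, namely that it holds at time $i$. An $\mathsf X$-node defines the same property as its child. Call a property *$j$-simple* if it is expressed, on encodings of walks, both by a $\Gamma_j$-formula and by a $\Delta_j$-formula.

A $j$-simple property is also $(j+1)$-simple. For $j\ge2$, any Boolean function of a constant number of $j$-simple properties is $j$-simple, with polynomial growth in size. This follows from De Morgan's laws and distributivity.

**Claim 2.** *Fix $j\ge1$. Every subformula occurrence $\psi$ with $\mathrm{pw}(T_\psi)\le j$ defines a $(j+1)$-simple property. The two formulas can be computed in time $(2^kn)^{O(1)}$.*

*Proof.* Choose a skeleton by (∗). One can be found by trying all pairs of leaves, since the pathwidth of trees is computable in polynomial time [4].

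Let $j=1$. Then all side formulas are variables. A segment contains no $\mathsf X$, so its outputs $C[0]$ and $C[1]$ depend on a single world $u_i$. The same is true of the leaves of the skeleton. There are at most $2k+3$ segments. Hence $\psi$ is a Boolean function of at most $4k+8$ conditions of the form $u_i\in P$, with $P\subseteq W$.

Such a condition is expressed both by $\bigvee_{u\in P}y_{i,u}$ and by $\bigwedge_{u\notin P}\neg y_{i,u}$. Its negation is a condition of the same form. Substituting the disjunctions into a conjunctive normal form of the Boolean function gives a $\Gamma_2$-formula. Substituting the conjunctions into a disjunctive normal form gives a $\Delta_2$-formula.

Let $j\ge2$. By induction the side formulas are $j$-simple. Suppress the $\mathsf X$-nodes of the skeleton, which merely pass on a value. At most three segments remain, together with at most one branching node and two leaves.

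Consider one of these segments and bits $x,b'$. By Lemma 2, the event $C[x]=b'$ is a disjunction of events of the forms "the first successful test is the $i$-th one" and "no test succeeds". Each of these events is a conjunction of $j$-simple properties, so it is expressed in $\Gamma_j$. Thus both $C[x]$ and its negation are expressed in $\Delta_{j+1}$, which makes $C[x]$ a $(j+1)$-simple property.

The value of $\psi$ is a Boolean function of at most six values $C[x]$ and two leaves. So it is $(j+1)$-simple too. Each of the constantly many induction steps increases size and time polynomially. ∎

For $p\ge2$, the two claims express $\neg\varphi$ as $\bigvee_i\gamma_i$ with $\gamma_i\in\Gamma_p$. The formula $\bigvee_i(\gamma_i\wedge\Omega)$ can be written in $\Delta_{p+1}$. It has a satisfying assignment of weight $k+1$ if and only if some run violates $\varphi$. By the Fact in Section II-B, the problem is in coW[$p$].

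For $p=1$, enumerate the outcomes of the at most $4k+8$ conditions that make $\varphi$ false. Each outcome confines every $u_i$ to a set of worlds. Whether a walk through these sets exists is decidable in polynomial time. ∎

In particular, LTL-MC($\mathsf X$) parameterised by depth plus pathwidth, shown coW[1]-hard in [14], is hard for coW[$p$] for every $p$.

| Problem | Formula width | Complexity in the depth $k$ |
|---|---|---|
| SAT and MC, fixed number $v\ge1$ of variables | pathwidth $\le p$, $p\ge3$ | $\exp_{p-1}(\Theta(k))$ |
| SAT and MC without $\mathsf X$, fixed $v\ge2$ | pathwidth $\le p$, $p\ge4$ | $\exp_{p-2}(\Theta(k))$ |
| SAT and MC, one variable | treewidth $\le2$ | not elementary |
| MC($\mathsf X$), any number of variables | pathwidth $\le1$ | FPT |
| MC($\mathsf X$), any number of variables | pathwidth $\le p$, $p\ge2$ | coW[$p$]-complete |

*Table 1. Summary, omitting polynomial factors. The lower bounds in the first two rows assume ETH, and the third row assumes P ≠ NP.*

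## IV. Conclusion

For boundedly many variables, each unit of formula pathwidth from three on costs one exponential in the temporal depth, and under ETH this cost is unavoidable. For next-only model checking with unboundedly many variables, each unit from two on costs one level of the W-hierarchy. Both effects have the same cause: a unit of pathwidth allows one more layer of decision lists.

We have not determined the optimal running time for satisfiability at pathwidth two, or at pathwidth three without $\mathsf X$. Also, Lemma 2 fails if $\leftrightarrow$ is a primitive connective, because a segment can then compute parity. It would be interesting to know which classes replace coW[$p$] in that setting.
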